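# CONFIDENCE INTERVALS FOR BREAK DATES WHEN THE NUMBER OF BREAKS IS UNRESTRICTED

Claude

*Autonomous unpublished manuscript*

Confidence intervals for the dates of mean shifts are studied under the requirement that, with probability $1-\alpha$, every reported interval contain a true break, whatever the sequence of means. Multiscale methods meet this requirement with lengths that grow like $\log T$, where $T$ is the sample size. It is shown that this factor can be removed by treating the breaks one at a time. For sub-Gaussian and possibly dependent errors with a known scale bound $\sigma$, a break of size $\Delta$ receives an interval of length $O_p(1+\sigma^2\Delta^{-2}\log(m/\alpha))$, where $m$ is the unknown number of breaks, provided its adjacent regimes are longer than a constant times $1+\sigma^2\Delta^{-2}\log(T/\alpha)$. For independent normal errors with known variance and bounded, well-separated shifts, the shortest length that a possibly randomized procedure can attain for each break with probability tending to one is determined to first order as $m/\alpha\to\infty$. It equals $4\sigma^2\Delta^{-2}\{\log(1/\alpha)+\log\max(m,1/\alpha)\}$. In that setting, not knowing the number of breaks at most doubles the length, and it costs nothing to first order when $m\ge1/\alpha$. An asymptotic version covers stationary linear processes with slightly more than two moments and unknown long-run variance, with length bounds for a fixed number of breaks.

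## 1. INTRODUCTION

Empirical studies of structural change usually select a number of breaks and then report a confidence interval for each break date. The intervals are justified as though the selected number were correct. This paper asks how short the intervals can be if they are to remain valid with no restriction on the number, sizes, or spacing of the breaks. We call a procedure *honest* if, for every sequence of means, all of its intervals contain true breaks with probability at least $1-\alpha$.

Earlier work falls into two groups. In the first, the number of breaks is known or is consistently estimated. Examples are Siegmund (1988), Bai (1997), Bai and Perron (1998), Eo and Morley (2015), and Cho and Kirch (2022); Elliott and Müller (2007) allow a single break to be weak. For a shift $\Delta$ and noise level $\sigma$, lengths of order $\sigma^2/\Delta^2$ are attainable. The coverage statements do not extend to all means. A shift may take place in two half steps that are too close to be separated reliably, and a short interval may then fall between them. This is an instance of the difficulty with inference after model selection described by Leeb and Pötscher (2005).

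The second group consists of multiscale methods, such as those of Frick, Munk, and Sieling (2014), Verzelen, Fromont, Lerasle, and Reynaud-Bouret (2023), Fryzlewicz (2024), and Jang and Walther (2024). These control the noise on all subsamples at once, and honest intervals can be read off from such control. For a fixed shift the resulting length is of order $\sigma^2\Delta^{-2}\log T$. The logarithm is needed to detect a short regime (Wang, Yu, and Rinaldo, 2020), but point estimates of a detectable break do not incur it (Verzelen et al., 2023). Selective tests at estimated breaks are also available for normal errors (Jewell, Fearnhead, and Witten, 2022). We know of no result that determines the length required by honesty.

Our starting point is a finding of Bai (1997): the expected criterion of a one-break model is minimized at a true break even when other breaks are omitted. Bai used this to obtain consistency. We use the fact that the minimizer is *nonrandom*. It is then enough to control the noise near a few nonrandom dates, and their number can be bounded from the data. For sub-Gaussian errors with a known scale bound, this gives honest intervals whose lengths, at sufficiently separated breaks, do not involve $T$. Independence is not needed.

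The second result identifies the optimal length. Suppose the errors are independent normal with known variance, the $m$ shifts are bounded and well separated, and $m/\alpha\to\infty$. To first order, the shortest length attainable for each break with probability tending to one is
$$
\frac{4\sigma^2}{\Delta^2}\log\frac m\alpha\quad\text{if } m \text{ is known},\qquad
\frac{4\sigma^2}{\Delta^2}\Big\{\log\frac1\alpha+\log\max\Big(m,\frac1\alpha\Big)\Big\}\quad\text{under honesty}. \tag{1}
$$
The two expressions agree once $m\ge1/\alpha$. The reason is that the breaks carry information about one another: if many of them were gradual, some would look gradual.

Several ingredients are borrowed. Our subsamples resemble the seeded intervals of Kovács, Bühlmann, Li, and Munk (2023), and the preference for narrow ones follows Baranowski, Chen, and Fryzlewicz (2019). Enclosing a nonrandom set of hypotheses between two observable sets is the idea of Zrnic and Fithian (2024). In the normal case only, we split the data by adding noise, as in Rasines and Young (2023), and use a count of decoys in the spirit of Elias and Gygi (2007) and Barber and Candès (2015).

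Section 2 describes the model. Section 3 constructs the intervals, and Section 4 gives their coverage and length. Lower bounds are stated in Section 5 and attained in Section 6. Section 7 treats linear processes with unknown variance, and Section 8 concludes. The longer proofs are in the Appendix.

## 2. THE MODEL

We observe
$$
Y_t=\mu_t+X_t,\qquad t=1,\dots,T, \tag{2}
$$
where $T\ge3$ and $\mu\in\mathbb R^T$ is arbitrary. A date $k\in\{1,\dots,T-1\}$ is a *break* if $\Delta_k=\mu_{k+1}-\mu_k\ne0$. Let $m$ be the number of breaks. For a break $k$, let $\delta_k$ be the length of the shorter adjacent regime, and put
$$
m_k=\sum_{j=1}^{T-1}\min\{1,|\Delta_j/\Delta_k|\}.
$$
Thus $1\le m_k\le m$, and breaks smaller than the one at $k$ count only fractionally.

A *procedure* reports a collection of disjoint intervals of dates. The collection may be empty, and the procedure may be randomized. The length of an interval is its number of dates. An *error* occurs if some reported interval contains no break. For $\alpha\in(0,\tfrac12]$, a procedure is *honest* if the probability of an error is at most $\alpha$ for every $\mu\in\mathbb R^T$. The number of reported intervals is then a lower confidence bound for $m$.

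**Assumption A1.** There is a known $\sigma>0$ such that, for all nonrandom $w\in\mathbb R^T$ and $z\ge0$,
$$
P\Big(\sum_t w_tX_t>\sigma\|w\|z\Big)\le e^{-z^2/2}.
$$

This holds for centered normal errors whose covariance matrix has no eigenvalue above $\sigma^2$. It also holds for $X_t=\sum_{j\ge0}a_ju_{t-j}$ when $E(e^{\theta u_t}\mid\mathcal F_{t-1})\le e^{\theta^2\sigma_u^2/2}$ for all $\theta$, with $\sigma=\sigma_u\sum_j|a_j|$. Since the form of the dependence is unknown, the sample cannot in general be split into independent parts.

For a vector $f$, write
$$
f(a,b]=\sum_{t=a+1}^bf_t,\qquad Z_f(k,h)=\frac{f(k,k+h]-f(k-h,k]}{\sqrt{2h}}.
$$
Let $J(k,h)=\{j:|j-k|<h\}$. This interval contains no break if and only if $\mu$ is constant on $(k-h,k+h]$.

## 3. INTERVALS OBTAINED ONE AT A TIME

A *frame* of size $H$ is a subsample $F=(a,a+3H]\subset(0,T]$, where $H\in\{1,2,4,\dots\}$ and $a$ is a multiple of $H$. There are fewer than $2T$ frames. Let $d_F(f)$ be the mean of $f$ over the last third of $F$ minus its mean over the first third, and let $c_F(f)$ be the average of these two means.

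Suppose $d_F(f)\ne0$, with sign $s$. For a divisor $g$ of $H$, define
$$
D_f(k)=s\sum_{t=a+1}^k\{f_t-c_F(f)\}
$$
on the grid $k=a,a+g,\dots,a+3H$. Up to an additive constant, $2|d_F(f)|D_f(k)$ is the sum of squared residuals of a model with one break at $k$, with the two regime means held at the means of the outer thirds. Let $k_f$ be the smallest minimizer of $D_f$ on the grid. The following is the form of Bai's finding that we need.

**LEMMA 1.** *We have $a<k_f<a+3H$, and $f$ is not constant on $(k_f-g,k_f+g]$.*

**Proof.** The function $D_f$ falls by $H|d_F(f)|/2$ over the first third and rises by the same amount over the last third. Neither endpoint is therefore a minimizer. The increment of $D_f$ over $(k_f-g,k_f]$ is negative, and the next increment is nonnegative. ∎

We next choose the frames. Put
$$
\lambda^2=2\log(8T^2/\alpha),\qquad z_F(f)=\sqrt{H/2}\,|d_F(f)|/\sigma .
$$
For $i=0,1,2,3$, let $\mathcal A_i(f)$ consist of the frames $F$ such that

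- $z_F(f)\ge(16-i)\lambda$, and
- $z_{F'}(f)<(10+i)\lambda$ for every frame $F'$ that meets $F$ and has at most one eighth of its size.

Define also
$$
R(N)=\big\lceil\log\{36N\log^2(eN)/\alpha\}\big\rceil,\qquad q(R)=(2R+4\log R)^{1/2}.
$$

For each $F\in\mathcal A_0(Y)$, write $\hat d=d_F(Y)$ and $s=\operatorname{sign}\hat d$, and proceed as follows.

1. Let $N_F$ count the frames of $\mathcal A_2(Y)$ that are no larger than $F$, and set $R=R(N_F)$.
2. Let $g$ be the least element of $\{1,2,4,\dots\}$ with $g\hat d^2\ge64\sigma^2$. It divides $H$, because $H\hat d^2\ge512\lambda^2\sigma^2$. Compute $\hat k=k_Y$ on the grid of mesh $g$.
3. Let $\hat r$ be the least integer $r\ge R$ such that
$$
D_Y(k)-D_Y(\hat k)>\tfrac14|\hat d|\,|k-\hat k|\quad\text{for all grid points with }|k-\hat k|>rg. \tag{3}
$$
Set $\hat h=(\hat r+1)g$.
4. If $\hat r=R$, look for $h\in\{g,2g,\dots,Rg\}$ with $(\hat k-h,\hat k+h]\subset F$ and $sZ_Y(\hat k,h)>\sigma q(R)$. If there is one, replace $\hat h$ by the smallest such $h$.
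5. Set $I_F=J(\hat k,\hat h)\cap\{a+1,\dots,a+3H-1\}$.

Finally, go through the intervals $I_F$ from shortest to longest, and report each one that is disjoint from those already reported.

## 4. COVERAGE AND LENGTH

Let $\mathcal G$ be the event that every frame satisfies
$$
\max\{|d_F(X)|,\,2|c_F(X)|\}\le\sigma\lambda\sqrt{2/H}.
$$
By Assumption A1, $P(\mathcal G^c)\le8Te^{-\lambda^2/2}=\alpha/T$. On $\mathcal G$ we have $|z_F(Y)-z_F(\mu)|\le\lambda$ for all frames, so
$$
\mathcal A_0(Y)\subset\mathcal A_1(\mu)\subset\mathcal A_2(Y)\subset\mathcal A_3(\mu). \tag{4}
$$
On the same event, each $F\in\mathcal A_0(Y)$ satisfies
$$
|\hat d-d_F(\mu)|\le|\hat d|/16,\qquad |c_F(Y)-c_F(\mu)|\le|\hat d|/32. \tag{5}
$$

By (5), $s$ is the sign of $d_F(\mu)$, and $\hat d^2$ lies in a nonrandom range whose endpoints have ratio $(17/15)^2<2$. Hence $g$ belongs to a nonrandom set $\Gamma_F$ of at most two divisors of $H$, each of which satisfies
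$$
g\,d_F(\mu)^2\ge50\sigma^2,\qquad (g-1)\,d_F(\mu)^2\le150\sigma^2. \tag{6}
$$

**PROPOSITION 1.** *Under Assumption A1, for every $\mu\in\mathbb R^T$, the probability that $\mathcal G$ occurs and no error is made is at least $1-\alpha$. In particular, the procedure is honest.*

**Proof.** Fix $F\in\mathcal A_1(\mu)$ and $g\in\Gamma_F$. Let $s=\operatorname{sign}d_F(\mu)$ and $k^*=k_\mu$. Let $N_F^*$ count the frames of $\mathcal A_1(\mu)$ that are no larger than $F$, and put $R^*=R(N_F^*)$. All these quantities are nonrandom.

Let $B_1$ be the event that some grid point $k$, with $|k-k^*|=rg$ and $r>R^*$, satisfies
$$
s\{X(a,k^*]-X(a,k]\}>\sigma r\sqrt{2g}.
$$
Let $B_2$ be the event that $sZ_X(k,h)>\sigma q(R)$ for some integer $R\ge R^*$, some grid point $k$ with $|k-k^*|\le Rg$, and some $h\in\{g,\dots,Rg\}$ with $(k-h,k+h]\subset F$. By Assumption A1,
$$
P(B_1\cup B_2)\le2\sum_{r>R^*}e^{-r}+\sum_{R\ge R^*}\frac{(2R+1)R}{R^2}\,e^{-R}\le6e^{-R^*}. \tag{7}
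$$
If $\mathcal A_1(\mu)$ is listed by increasing size, its $i$th member has $N_F^*\ge i$. The union of these events over all $F$ and $g$ therefore has probability at most
$$
12\sum_{i\ge1}\frac{\alpha}{36\,i\log^2(ei)}\le\frac{2\alpha}3 .
$$
Since $P(\mathcal G^c)\le\alpha/3$, it remains to show that there is no error when $\mathcal G$ occurs and none of these events does.

Take $F\in\mathcal A_0(Y)$ with its mesh $g$. By (4), $F\in\mathcal A_1(\mu)$ and $R\ge R^*$. Suppose that $|k^*-\hat k|=rg$ with $r>\hat r$. Apply (3) at $k^*$, and use $D_\mu(k^*)\le D_\mu(\hat k)$ and (5). This gives
$$
s\{X(a,k^*]-X(a,\hat k]\}>\Big(\frac14-\frac1{32}\Big)|\hat d|\,rg\ge\frac74\,\sigma r\sqrt g ,
$$
which implies $B_1$. Hence $|k^*-\hat k|\le\hat rg$.

If Step 4 leaves $\hat h$ unchanged, then $I_F\supset J(k^*,g)$, which contains a break by Lemma 1. Otherwise $|k^*-\hat k|\le Rg$, and
$$
sZ_X(\hat k,\hat h)\le\sigma q(R)<sZ_Y(\hat k,\hat h)
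$$
because $B_2$ does not occur. Thus $Z_\mu(\hat k,\hat h)\ne0$, and $I_F$ again contains a break. ∎

The threshold $\lambda$, which involves $\log T$, serves only to choose the frames. It does not enter the length bound.

**PROPOSITION 2.** *There are an absolute constant $C_0$ and, for each $\epsilon\in(0,1)$, a constant $C_\epsilon$ with the following property. Let Assumption A1 hold, and let $k$ be a break with*
$$
\delta_k\ge\max\{5,\ C_0\sigma^2\Delta_k^{-2}\log(T/\alpha)\}. \tag{8}
$$
*For every $y\ge1$, on $\mathcal G$ and outside an event of probability at most $e^{-y}$, some reported interval lies in $J(k,\delta_k)$ and has length at most*
$$
2+\frac{\sigma^2}{\Delta_k^2}\Big\{(8+\epsilon)\log\frac{m_k}{\alpha}+C_\epsilon y\Big\}. \tag{9}
$$

When no error is made, this interval contains $k$, the only break in $J(k,\delta_k)$. Nothing is assumed about the other breaks. They may be numerous and undetectable, and they affect (9) only through $m_k$.

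**COROLLARY 1.** *Let Assumption A1 hold, let every break satisfy (8), and let $y\ge1$. With probability at least $1-\alpha-me^{-y}$, exactly $m$ intervals are reported, each contains one break, and their lengths obey (9).*

With fixed break fractions, condition (8) holds for large $T$ under both the fixed and the shrinking shifts of Bai (1997). The lengths are then $O_p(1+\sigma^2/\Delta_k^2)$. This is the order obtained there for the estimation error.

## 5. LOWER BOUNDS

In this section and the next we consider sequences of problems in which $\mu$, $m$, and $\alpha$ may depend on $T$. We number the breaks $k_1<\dots<k_m$ and abbreviate $\Delta_{k_j},\delta_{k_j}$ to $\Delta_j,\delta_j$.

**Assumption B1.** The $X_t$ are independent $N(0,\sigma^2)$ variables, and $\sigma$ is known.

**Assumption B2.** As $T\to\infty$,
$$
\frac m\alpha\to\infty,\qquad \max_j\frac{|\Delta_j|}\sigma=O(1),\qquad \min_j\frac{\Delta_j^2\delta_j}{\sigma^2\log(T/\alpha)}\to\infty .
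$$

Let $E_j(x)$ be the event that the $j$th break lies in a reported interval of length at most $x\sigma^2/\Delta_j^2$. Let $\mathcal M(\mu)$ be the set of mean vectors obtained from $\mu$ by keeping the regime means and moving each $k_j$ within
$$
\mathcal K_j=\{k:|k-k_j|\le\delta_j/4\}.
$$
All of these vectors satisfy Assumption B2 if $\mu$ does.

**PROPOSITION 3.** *Let Assumptions B1 and B2 hold, and let $\epsilon\in(0,1)$.*

*(i) If the procedure is honest and $\alpha\to0$, then*
$$
\max_jP_\mu\{E_j((8-\epsilon)\log(1/\alpha))\}\to0 .
$$

*(ii) If the probability of an error is at most $\alpha$ throughout $\mathcal M(\mu)$, then*
$$
\min_{\mu'\in\mathcal M(\mu)}\frac1m\sum_{j=1}^mP_{\mu'}\{E_j((4-\epsilon)\log(m/\alpha))\}\le\alpha+o(1).
$$

Part (ii) applies even to an oracle who knows $m$, the regime means, and the ranges $\mathcal K_j$. Such an oracle attains the bound with likelihood ratio intervals.¹ Part (i) is the additional restriction imposed by honesty. It comes from alternatives in which the shift occurs in two steps.

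Define
$$
\ell(m,\alpha)=\max\{\log(1/\alpha),\ \tfrac12\log(m/\alpha)\}.
$$
Together, the two parts show that no honest procedure can make $P\{E_j((8-\epsilon)\ell(m,\alpha))\}$ tend to one uniformly over $j$ and $\mathcal M(\mu)$. The quantity $8\ell(m,\alpha)\sigma^2/\Delta^2$ is the second expression in (1).

## 6. FINE-TUNING: ATTAINING THE BOUND

The leading term of (9) is at most $2+\epsilon$ times this lower bound. We now close the gap for normal errors. Consider a window whose average lies halfway between two regime means. If the mean is constant on the window, the data there are much more likely to look flat than to show a jump. Observing few flat windows therefore limits the chance of a false jump.

Fix an integer $n\ge10$. Draw independent $N(0,\sigma^2)$ variables $\xi_t$, and put
$$
Y'=Y+\sqrt n\,\xi,\qquad Y''=Y-\xi/\sqrt n .
$$
These vectors are independent and both have mean $\mu$. Their error variances are $(n+1)\sigma^2$ and $\tau^2=(1+1/n)\sigma^2$.

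*Initial estimates.* Apply Section 3 to $Y'$ at level $\alpha/T$, obtaining intervals $I_1<\dots<I_{\tilde m}$. If $\tilde m=0$, report nothing. Otherwise estimate the regime means by averaging $Y'$ over $(\max I_j,\min I_{j+1}]$, where $\max I_0=0$ and $\min I_{\tilde m+1}=T$. Let $\tilde d_j$ be the estimate to the right of $I_j$ minus the estimate to its left. Let $\tilde c_j$ be their average and $s_j=\operatorname{sign}\tilde d_j$. Let $\tilde k_j$ minimize $s_j\sum_{t\le k}(Y_t'-\tilde c_j)$ over $k\in I_j$.

*Windows.* Put
$$
\tilde\ell=\ell(\tilde m,\alpha),\qquad b_j=\Big\lceil\frac{4(1+10/n)\tilde\ell\tau^2}{n\tilde d_j^2}\Big\rceil,\qquad h_j=nb_j .
$$
The $j$th window is $(\tilde k_j-h_j,\tilde k_j+h_j]$. Discard any window that leaves the sample or overlaps another. Divide each remaining window into $2n$ cells of length $b_j$. Let $\bar Y''_{ji}$ be the cell means and $\bar Y_j''$ the window mean. Call the window

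- *centered* if $|\bar Y_j''-\tilde c_j|\le|\tilde d_j|/n$;
- *sharp* if it is centered and $s_jZ_{Y''}(\tilde k_j,h_j)>\tau(2\tilde\ell)^{1/2}$;
- *flat* if it is centered and $b_j\sum_i(\bar Y''_{ji}-\bar Y''_j)^2\le4n\tau^2$.

*Decision.* Let $N$ be the number of flat windows, and let $Q=\lfloor\alpha e^{\tilde\ell}\rfloor\ge1$. If $N<Q$, report $J(\tilde k_j,h_j)$ for every sharp window. Otherwise report nothing.

**PROPOSITION 4.** *Let Assumption B1 hold.*

*(i) This procedure is honest for every $T\ge3$ and $n\ge10$.*

*(ii) For each $\epsilon>0$ there is an $n$ such that, whenever Assumption B2 holds,*
$$
\min_jP_\mu\{E_j((8+\epsilon)\ell(m,\alpha))\}\to1 .
$$

**Proof of (i).** Condition on $Y'$. The windows are then nonrandom and disjoint, so their data are independent.

Consider a window on which $\mu$ is constant. Its mean is independent of its contrast, which is $N(0,\tau^2)$. Its mean is also independent of its between-cell sum of squares, which is distributed as $\tau^2\chi^2_{2n-1}$. The normal tail bound and Markov's inequality give
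$$
P(\text{sharp})\le\tfrac12e^{-\tilde\ell}P(\text{centered}),\qquad P(\text{flat})\ge\tfrac12P(\text{centered}).
$$

Let $N_{-j}$ count the flat windows other than the $j$th. Summing over the windows on which $\mu$ is constant,
$$
\begin{aligned}
P(\text{error})&\le\sum_jP(j\text{ sharp})\,P(N_{-j}<Q)\\
&\le e^{-\tilde\ell}\sum_jP(j\text{ flat},\ N_{-j}<Q)\\
&\le e^{-\tilde\ell}E[N\,1\{N\le Q\}]\le e^{-\tilde\ell}Q\le\alpha .\qquad∎
\end{aligned}
$$

Part (ii) is proved in the Appendix. Propositions 3 and 4, with Note 1, establish (1).

The coverage statement is simultaneous, whereas the length statement concerns each break separately. A vanishing expected fraction of the breaks may receive no interval from this procedure. They can be covered by also running the procedure of Section 3, with level $\alpha/2$ for each.

## 7. UNKNOWN VARIANCE AND WEAK MOMENT CONDITIONS

The proof of Proposition 1 examines the errors in detail only near a few dates. A central limit theorem can therefore replace the exponential bound. We use the linear process of Bai (1997), with stationary and ergodic innovations.

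**Assumption A2.** $X_t=\sum_{j\ge0}a_ju_{t-j}$, where $\sum_jj|a_j|<\infty$ and $\{u_t\}$ is a stationary ergodic martingale difference sequence with $E|u_t|^p<\infty$ for some $p>2$. The unknown long-run variance $\omega^2=(\sum_ja_j)^2Eu_t^2$ is positive.

Fix $\eta\in(0,1)$ and powers of two $g_T\to\infty$ with $g_T=o(T)$. The sequence $g_T$ may grow arbitrarily slowly. We make three changes to Section 3. Only frames of size $H$ are used, where $H$ is the largest power of two not exceeding $\eta T/5$. The mesh $g$ is replaced by $\max(g,g_T)$. Finally, $\sigma^2$ is replaced by
$$
\hat\sigma^2=\frac1\nu\sum_{i=1}^{\nu}Z_Y((2i-1)b,b)^2,\qquad b=\lfloor T^{1/3}\rfloor,\quad\nu=\lfloor T/(2b)\rfloor .
$$

**PROPOSITION 5.** *Let Assumption A2 hold, with $\alpha$ and the law of $X$ fixed.*

*(i) $\limsup_{T\to\infty}\sup_{\mu\in\mathbb R^T}P_\mu(\text{error})\le\alpha$.*

*Suppose further that $m$ is fixed, every regime has length at least $\eta T$, and the shifts are fixed nonzero multiples of $v_T$. Let $k$ be any one of the breaks.*

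*(ii) If $g_Tv_T^2\to0$ and $Tv_T^2/\log T\to\infty$, then for each $\epsilon\in(0,1)$ and $y\ge1$, with probability at least $1-e^{-y}-o(1)$, some reported interval in $J(k,\delta_k)$ obeys (9) with $\omega$ and $m$ in place of $\sigma$ and $m_k$.*

*(iii) If $v_T=1$, then with probability tending to one some reported interval in $J(k,\delta_k)$ has length at most a constant times $g_T$.*

The fraction $\eta$ enters only the statements about length. Part (i) permits regimes of any length.

## 8. SUMMARY

Confidence intervals for sufficiently separated breaks need not lengthen with the sample size, even when they must be valid for every sequence of means. We proved this for dependent sub-Gaussian errors with a known scale bound. We also gave an asymptotic version for linear processes, in which fixed shifts cost an arbitrarily slowly growing factor. For independent normal errors, under Assumption B2, the optimal first-order length is given by (1).

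The results have limits. The numerical constants in Section 3 were chosen to shorten the proofs and are far too conservative for samples of ordinary size. The exact constant is attained for all $m$ only under independent normal errors, and by a randomized procedure. When both $m$ and $\alpha$ stay fixed, we obtain the usual order of length but not the best constant.

## NOTE

1. Following Siegmund (1988), the oracle reports the smallest interval containing all $k\in\mathcal K_j$ whose log likelihood is within $\log(2m/\alpha)$ of the maximum. On each side of the true date the likelihood ratio is a nonnegative martingale with mean one, so the $j$th interval fails with probability at most $\alpha/m$. The log likelihood has drift $-\Delta_j^2/(2\sigma^2)$ on each side. By the Hájek–Rényi inequality, the length is at most $(4+o_p(1))\sigma^2\Delta_j^{-2}\log(m/\alpha)$.

## APPENDIX: PROOFS

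**Proof of Proposition 2.** Denote the break by $k^0$ and its size by $\Delta$. We may take $\sigma=1$ and $\Delta>0$. The letter $C$ denotes absolute constants, and $C_\epsilon$ may increase from line to line.

*Choice of a frame.* Let $H$ be the least power of two with $\Delta\sqrt{H/2}\ge17\lambda$. If $H>1$, then
$$
\Delta\sqrt{H/2}<17\sqrt2\,\lambda . \tag{A.1}
$$
Since $\lambda^2\le8\log(T/\alpha)$, condition (8) gives $\delta_{k^0}\ge5H$ for a suitable $C_0$. Let $F=(a,a+3H]$ be the frame with $a+H\le k^0<a+2H$. Then $d_F(\mu)=\Delta$, and $D_\mu(k)$ equals $\Delta|k-k^0|/2$ plus a constant.

A frame $F'$ that meets $F$ and has size at most $H/8$ contains no other break. By (A.1), $z_{F'}(\mu)<8.5\lambda$. Hence $F\in\mathcal A_0(Y)$ on $\mathcal G$.

Some reported interval meets $I_F$ and is no longer than $I_F$. Since $I_F\subset J(k^0,2H)$ and $|I_F|<3H$, that interval lies in $J(k^0,5H)$. It thus suffices to bound $|I_F|$.

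*The number of frames.* Let $\bar N$ count the frames of $\mathcal A_3(\mu)$ of size at most $H$, and put $\bar R=R(\bar N)$. On $\mathcal G$ we have $R\le\bar R$, by (4). Also $\bar R\le R(2T)\le\lambda^2$ and $H\Delta^2\ge578\lambda^2$, so
$$
5\bar R/\Delta^2\le H/100. \tag{A.2}
$$

We claim that $\bar N\le19m_{k^0}$ if $H>1$. A given break is interior to at most three frames of each size. Two frames of $\mathcal A_3(\mu)$ that meet have sizes within a factor of four of each other. Each break of absolute size at least $\Delta$ therefore accounts for at most nine frames.

Let $V$ be the sum of the absolute sizes of the remaining breaks. Consider a frame of $\mathcal A_3(\mu)$ of size $H'$ that contains only such breaks. Their absolute sizes add up to at least $13\lambda\sqrt{2/H'}$. By (A.1), the number of these frames is at most
$$
\frac{3V}{13\lambda}\sum_{H'\le H}\sqrt{H'/2}\le\frac{3\cdot17\sqrt2}{13(1-2^{-1/2})}\,\frac V\Delta\le\frac{19V}\Delta .
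$$
This proves the claim. Consequently
$$
\bar R\le(1+\epsilon)\log(m_{k^0}/\alpha)+C_\epsilon\qquad\text{if }H>1. \tag{A.3}
$$

*Location of $\hat k$.* Fix $g\in\Gamma_F$, and let $k^1$ be a grid point nearest to $k^0$. By (6), $|k^1-k^0|\le g-1\le150/\Delta^2$. Consider the event that
$$
|X(a,k]-X(a,k^1]|\le\frac{\Delta|k-k^1|}{10}+\frac{60y}\Delta\quad\text{for all grid points }k. \tag{A.4}
$$
Because $g\Delta^2\ge50$, it fails with probability at most $4\sum_{r\ge1}e^{-r/4-6y}\le e^{-y}/4$.

Suppose that $\mathcal G$ and (A.4) hold and that $g$ is the mesh used. By (5), $|c_F(Y)-c_F(\mu)|\le\Delta/30$ and $\hat d/4\le8\Delta/30$. Thus
$$
D_Y(k)-D_Y(k^1)\ge\tfrac{11}{30}\Delta|k-k^1|-Cy/\Delta . \tag{A.5}
$$
Taking $k=\hat k$ gives $|\hat k-k^1|\le Cy/\Delta^2$. Since $D_Y(\hat k)\le D_Y(k^1)$, inequality (A.5) then holds with $\hat k$ in place of $k^1$ and a larger $C$. Comparing the slopes $11/30$ and $8/30$, we find an absolute constant $C_1$ such that, with $w=\lfloor C_1y/\Delta^2\rfloor$,
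$$
|\hat k-k^0|\le w,\qquad \hat rg\le\max(Rg,w). \tag{A.6}
$$

*Length.* Let $C_2$ be an absolute constant, chosen below. Put
$$
h_0=\max\Big\{2w,\ \frac2{\Delta^2}\Big(q(\bar R)+(C_2+\sqrt{C_1})\sqrt y\Big)^2\Big\}\le\frac{(4+\epsilon)\bar R+C_\epsilon y}{\Delta^2},
$$
and let $h$ be the least multiple of $g$ exceeding $h_0$. The number $h$ is nonrandom.

If $h+w>H$, then (A.2) gives
$$
H\le h_0+(g-1)+w\le H/100+C_\epsilon y/\Delta^2 .
$$
In that case $|I_F|<3H\le C_\epsilon y/\Delta^2$, as required.

Suppose now that $h+w\le H$. At most $Cy$ grid points $k$ satisfy $|k-k^0|\le w$, and for each of them $(k-h,k+h]\subset F$. Choose $C_2$ so large that, with probability at least $1-e^{-y}/4$,
$$
Z_X(k,h)\ge-C_2\sqrt y\quad\text{at all these points}. \tag{A.7}
$$
We show that $\hat h\le h$ on this event. If $\hat r>R$, then (A.6) gives $\hat h\le2w<h$. If $\hat r=R$ and $h>Rg$, then $\hat h\le(R+1)g\le h$. If $\hat r=R$ and $h\le Rg$, then
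$$
Z_Y(\hat k,h)\ge\frac{\Delta(h-w)}{\sqrt{2h}}-C_2\sqrt y\ge\Delta\sqrt{h/2}-(C_2+\sqrt{C_1})\sqrt y>q(\bar R)\ge q(R),
$$
so Step 4 gives $\hat h\le h$.

It follows that
$$
|I_F|\le2h-1\le1+\{(8+2\epsilon)\bar R+C_\epsilon y\}/\Delta^2 .
$$
Use (A.3) if $H>1$ and (A.2) if $H=1$, and then rescale $\epsilon$. This yields (9). For the at most two meshes, the events (A.4) and (A.7) fail with total probability at most $e^{-y}$. ∎

**Proof of Proposition 3.** (i) Put $x=\log(1/\alpha)$, $L=(8-\epsilon)x\sigma^2/\Delta_j^2$, and $\gamma=\epsilon/16$. By Assumption B2, $L\to\infty$ and $L=o(\delta_j)$, uniformly in $j$.

An interval of length at most $L$ that contains $k_j$ has the form $\{k_j-a+1,\dots,k_j+b-1\}$, where $a,b\ge1$ and $a+b\le L+1$. Round $a$ and $b$ up to multiples of $\lceil\gamma L/3\rceil$. For large $T$, this places the interval inside one of a bounded number of intervals of the same form with $a+b\le(1+\gamma)L$.

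Fix one of these, and let $E$ be the event that it contains a reported interval. Let $\mu'$ agree with $\mu$ outside $(k_j-a,k_j+b]$ and equal the average of $\mu$ on that range. Honesty gives $P_{\mu'}(E)\le\alpha$. Moreover,
$$
\frac{\|\mu-\mu'\|^2}{\sigma^2}=\frac{\Delta_j^2}{\sigma^2}\,\frac{ab}{a+b}\le\frac{\Delta_j^2(a+b)}{4\sigma^2}\le2(1-\gamma)x .
$$
By the Neyman–Pearson lemma,
$$
P_\mu(E)\le\Phi\big(\sqrt{2(1-\gamma)x}-\Phi^{-1}(1-\alpha)\big).
$$
This tends to zero because $\Phi^{-1}(1-\alpha)\sim\sqrt{2x}$. A union bound proves (i).

(ii) Put $x=\log(m/\alpha)$, $L_j=(4-\epsilon)x\sigma^2/\Delta_j^2$, and $h_j=\lceil L_j/2\rceil$. Write $E_j$ for $E_j((4-\epsilon)x)$. Draw the break dates $K_j$ independently and uniformly from the ranges $\mathcal K_j$. Let $P$ be the resulting joint law, and let $P_K$ be the law given $K=(K_1,\dots,K_m)$.

Let $U_j(k)$ be the event that some reported interval lies in $\mathcal K_j$ and does not contain $k$. The event $U_j(K_j)$ implies an error. Let $\pi_j$ be its conditional probability given the data and the randomization. The likelihood factors over the disjoint ranges, so the $K_j$ are conditionally independent. Hence
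$$
\alpha\ge E\Big[1-\prod_j(1-\pi_j)\Big]\ge E\big[1-e^{-\sum_j\pi_j}\big].
$$
The observable event $G=\{\sum_j\pi_j\le x\alpha\}$ therefore satisfies
$$
P(G^c)\le\frac{\alpha}{1-e^{-x\alpha}}\le\alpha+\frac1x . \tag{A.8}
$$

With probability $1-o(1)$, uniformly in $j$, the date $K_j$ is farther than $L_j+1$ from both ends of $\mathcal K_j$. For such $K_j$,
$$
E_j\subset U_j(K_j+h_j)\cup U_j(K_j-h_j),
$$
because an interval of length at most $L_j$ cannot contain both shifted dates.

Let $K^\pm$ be $K$ with its $j$th coordinate shifted by $\pm h_j$. Under $P_K$, the variable $\log(dP_K/dP_{K^\pm})$ is normal. Its mean is $h_j\Delta_j^2/(2\sigma^2)=(1-\epsilon/4+o(1))x$, and its variance is twice its mean. It exceeds $(1-\epsilon/8)x$ with probability $o(1)$. Thus
$$
P_K\{G\cap U_j(K_j^\pm)\}\le o(1)+e^{(1-\epsilon/8)x}P_{K^\pm}\{G\cap U_j(K_j^\pm)\}.
$$
Each shift is one-to-one and the prior is uniform. Averaging over $K$ gives
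$$
P(G\cap E_j)\le o(1)+2e^{(1-\epsilon/8)x}E[1_G\pi_j].
$$
Now average over $j$, and use the definition of $G$ and (A.8):
$$
\frac1m\sum_jP(E_j)\le\alpha+\frac1x+o(1)+2xe^{-\epsilon x/8}=\alpha+o(1).
$$
The minimum over $\mathcal M(\mu)$ is no larger than the prior average. ∎

**Proof of Proposition 4(ii).** Fix $n$, and put $\gamma=1/n$, $\kappa=1+10\gamma$, and $\ell=\ell(m,\alpha)$. Then $\ell\to\infty$ and $\ell\le\log(T/\alpha)$. Let $c_j$ be the average of the two true means adjacent to $k_j$. All order symbols below are uniform in $j$.

*Initial estimates.* Apply Corollary 1 to $Y'$ with level $\alpha/T$ and $y=2\log T$. With probability tending to one, $\tilde m=m$, and $k_j\in I_j$ and $|I_j|=o(\delta_j)$ for all $j$. Each regime mean is then estimated from at least half of its regime and from no other observations.

By a union bound, with probability tending to one every error sum of $Y'$ over $l$ consecutive dates is at most $\sigma\{6(n+1)l\log T\}^{1/2}$ in absolute value. By Assumption B2, on an event $\mathcal H$ that is determined by $Y'$ and has probability tending to one, we therefore have
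$$
\tilde d_j=\Delta_j(1+o(1)),\qquad\tilde c_j-c_j=o(|\Delta_j|),\qquad\frac{h_j\Delta_j^2}{4\tau^2}=\kappa\ell(1+o(1)). \tag{A.9}
$$
In particular $h_j=o(\delta_j)$. No window is discarded, and the $j$th window lies within the two regimes adjacent to $k_j$.

On $\mathcal H$, for large $T$, the equality $|\tilde k_j-k_j|=l$ forces the error sum of $Y'$ between these dates to be at least $l|\Delta_j|/4$ in absolute value. The Hájek–Rényi inequality gives $\tilde k_j-k_j=O_p(\sigma^2/\Delta_j^2)=o_p(h_j)$.

*The $j$th window is sharp.* The last bound and (A.9) give $\bar Y''_j-\tilde c_j=o_p(|\Delta_j|)$. Given $Y'$, the variable $s_jZ_{Y''}(\tilde k_j,h_j)/\tau$ is normal with variance one and mean $(2\kappa\ell)^{1/2}(1+o_p(1))$. Since $\kappa>1$, with probability tending to one the window is sharp and $k_j\in J(\tilde k_j,h_j)$.

*Few windows are flat.* Condition on a value of $Y'$ in $\mathcal H$. If the $j$th window is flat, every cell mean is within
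$$
\gamma|\tilde d_j|+2\tau\sqrt{n/b_j}+|\tilde c_j-c_j|=(\gamma+o(1))|\Delta_j|
$$
of $c_j$. At least $2n-1$ of the cells have expected mean $c_j\pm\Delta_j/2$. The cells are independent, so
$$
P(j\text{ flat}\mid Y')\le\exp\Big\{-\frac{(2n-1)b_j\Delta_j^2}{2\tau^2}\Big(\frac12-\gamma-o(1)\Big)^2\Big\}.
$$
By (A.9), the exponent is $-(1-\gamma/2)(1-2\gamma)^2\kappa\ell(1+o(1))$. For $\gamma\le1/10$,
$$
(1-\gamma/2)(1-2\gamma)^2\kappa\ge(1-4.5\gamma)(1+10\gamma)\ge1+\gamma .
$$
Thus $E(N\mid Y')\le me^{-(1+\gamma/2)\ell}$ for large $T$. Since $Q\ge\alpha e^\ell/2$ and $m/\alpha\le e^{2\ell}$, Markov's inequality gives
$$
P(N\ge Q\mid Y')\le2e^{-\gamma\ell/2}\to0 .
$$

Hence $J(\tilde k_j,h_j)$ is reported and contains $k_j$ with probability tending to one. Its length is at most $8\kappa(1+\gamma)\ell\sigma^2\Delta_j^{-2}(1+o(1))$. It remains to choose $n$ with $8\kappa(1+\gamma)<8+\epsilon$. ∎

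**Proof of Proposition 5.** We use two standard consequences of Assumption A2. The partial sums of $X$ obey a functional central limit theorem with variance $\omega^2$ (see Phillips and Solo, 1992). Also, $E|X(0,l]|^p\le Cl^{p/2}$, by the inequalities of Minkowski and Burkholder.

*The variance estimate.* Write $\hat\sigma^2=\|AY\|^2$, where $AA'=I/\nu$, and put $\sigma_\mu^2=\omega^2+\|A\mu\|^2$. We show that
$$
\hat\sigma/\sigma_\mu\to1\quad\text{in probability, uniformly in }\mu. \tag{A.10}
$$
Decompose $X_t=(\sum_ja_j)u_t+\tilde u_{t-1}-\tilde u_t$, where $\tilde u_t$ is stationary and square integrable. The image of the telescoping part under $A$ has squared norm $O_p(1/b)$.

The quantity $\|Au\|^2$ is the average of $u_t^2$ over $t\le2b\nu$ plus an average of $\nu$ cross-product terms. These terms are martingale differences bounded in $L^{p/2}$, so their average tends to zero in probability. The ergodic theorem now gives $\|AX\|^2\to\omega^2$ in probability.

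The spectral density of $X$ is bounded, so $\operatorname{Var}\langle A\mu,AX\rangle\le C\|A\mu\|^2/\nu$. Since $\sigma_\mu^2\ge2\omega\|A\mu\|$, (A.10) follows.

*Part (i).* There are at most $10/\eta$ frames, so $R$ is bounded and the second condition defining $\mathcal A_i$ is vacuous. Define $z_F(\mu)$ using $\sigma_\mu$, and fix $\gamma\in(0,0.01]$.

The variables $\sqrt H\,d_F(X)$ and $\sqrt H\,c_F(X)$ are $O_p(1)$, whereas $\lambda\to\infty$. With probability tending to one uniformly in $\mu$, we thus have $|\hat\sigma/\sigma_\mu-1|\le\gamma$, together with (4) and (5). On this event $\hat\sigma^2/\hat d^2$ lies in a nonrandom range whose endpoints have ratio less than two. The mesh again takes one of at most two nonrandom values, now both at least $g_T$.

Since $\hat\sigma\ge(1-\gamma)\omega$ on this event, the proof of Proposition 1 shows that an error implies one of the events $B_1$, $B_2$, with $(1-\gamma)\omega$ in place of $\sigma$. In $B_2$ only boundedly many values of $R$ are needed.

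Each elementary event in these unions concerns a standardized sum or contrast of at least $g_T$ observations. By stationarity and the central limit theorem, a term bounded by $e^{-z^2/2}$ in (7) now has upper limit at most $e^{-(1-\gamma)^2z^2/2}$, uniformly in its location and in $g\ge g_T$. By the moment bound, the $r$th term of $B_1$ is also at most $Cr^{-p/2}$, which is summable. We may therefore pass to the limit term by term. Letting $\gamma\to0$ proves (i).

*Part (ii).* Here $\|A\mu\|^2=O(b^2/T)$, so $\hat\sigma\to\omega$ in probability. Take the frame with $a+H\le k<a+2H$. We have $\delta_k\ge5H$ and $z_F(\mu)/\lambda\to\infty$, so this frame is selected with probability tending to one. Also $\bar N\le3m$, and (A.2) holds for large $T$ after rescaling by $\omega$.

The mesh is of order $v_T^{-2}$. It eventually exceeds $g_T$ and satisfies (6) with $\omega$ in place of $\sigma$. The probability bounds for (A.4) and (A.7) hold in the limit, by the termwise argument used in (i). The rest of the proof of Proposition 2 is deterministic, and the ratio $\hat\sigma/\omega$ is absorbed in $\epsilon$.

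*Part (iii).* Again $\hat\sigma\to\omega$ in probability. With probability tending to one, the same frame is selected and $g=g_T$. By stationarity and the ergodic theorem, (A.4) holds without its last term with probability tending to one. Then (A.5) holds with $\Delta g$ in place of $Cy/\Delta$. The argument leading to (A.6) gives $\hat r\le\max(R,C)$, and so $|I_F|\le2(\hat r+1)g_T=O(g_T)$. ∎
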